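# Fairness-Oriented Learning over Many Stages: A Sharp Sample-Size Threshold for Logistic Treatment Regimes

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-free policy search learns a dynamic treatment regime at the root-$n$ rate, but under the usual trial designs the constant can grow exponentially in the number of stages $T$. We determine how much of this growth is unavoidable for stochastic logistic regimes. Treatments are binary, outcomes are bounded, features lie in the unit ball of $\mathbb R^d$, and the coefficient vector has norm at most $M$. The disease dynamics are arbitrary, and the investigator chooses the randomization. For fixed $M$ and $T\to\infty$, the worst-case sample size has a sharp threshold at $\exp(M\sqrt T/4)$. With any larger constant in the exponent, an explicit self-reinforcing randomization scheme lets us maximize the mean outcome under quantile constraints, with vanishing regret and constraint violation, in every dimension. With any smaller constant and $d\ge T^2$, every adaptive trial has worst-case regret tending to one. For fixed $M\ge1$ and fixed accuracy, we also give a linear programming method that needs $\exp\{O(\sqrt T\log T)\}$ patients and runs in time polynomial in that number, in $d$, and in the number of constraints. The regime it returns need not be logistic.

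**Keywords:** Dynamic Treatment Regime, Quantile, Trial Design, Minimax Sample Size, Nonconvex Problem

## 1 Introduction

A dynamic treatment regime chooses each of a patient's treatments from the history available at that time (Murphy, 2003). Policy search methods look for the best regime in a given class without modeling the outcome (Zhao et al., 2015). In chronic disease management and mobile health, a patient may face hundreds of decisions, and it is natural to share coefficients across stages (Chakraborty et al., 2016). The number of stages then largely determines whether policy search is feasible.

Fang, Wang and Wang (2023) proposed maximizing the mean outcome subject to a lower bound on a quantile, so as to protect the patients who fare worst. They search over stochastic logistic regimes with coefficients in a bounded set. They state a root-$n$ rate for two stages and indicate that induction gives the same rate for $T$ stages. Their analysis does not track the dependence on $T$, and it concerns the global solution of a nonconvex problem. We ask how many patients and how much computation their problem requires when $T$ is large.

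The standard model-free answer is exponential in $T$. We show that, for coefficients of norm at most $M$ and in the worst case over dynamics and bounded features, the number of patients required is
$$\exp\{(1/4+o(1))M\sqrt T\}.$$
The upper bound comes from a design in which each patient's assignment probabilities are reinforced by that patient's earlier assignments. The lower bound comes from a disease model whose state performs a random walk in the hyperbolic plane. The two constants agree exactly. We also show that the computation can be made subexponential in $T$, at the cost of a logarithmic factor in the exponent. For this we approximate every logistic regime by a signed mixture of randomly drawn ones, which turns the constrained problem into a linear program.

This problem is known in reinforcement learning as agnostic policy learning. Uniform randomization gives bounds exponential in $T$ (Kearns et al., 1999), and such growth is necessary for general classes (Krishnamurthy et al., 2016). Jia et al. (2023) study which classes of deterministic Markov policies avoid it. Polynomial guarantees such as those of Agarwal et al. (2021) and Zheng (2026) need conditions on value functions and coverage, which we do not impose. The closest precursor of our design is Peshkin and Mukherjee (2001), who relate the choice of a sampling policy to prediction under logarithmic loss. Their idea, combined with online gradient descent (Zinkevich, 2003), gives the cruder bound in our Proposition 8. For a single stage, Shalev-Shwartz et al. (2011) and Zhang et al. (2015) give distribution-free algorithms for sigmoid classifiers. To our knowledge, the sharp threshold, the $\sqrt T$ lower bound and the subexponential-time algorithm are new.

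**Paper Organization.** Section 2 states the problem. Section 3 gives the design, the estimator and the algorithm, and Section 4 gives their guarantees. Section 5 discusses limitations and open questions. Proofs are in the Appendix.

## 2 Fairness-Oriented Optimality over Many Stages

### 2.1 Notation and Setup

A patient's trajectory is $(O_1,A_1,\dots,O_T,A_T,Y)$, with observations $O_t$, treatments $A_t\in\{0,1\}$ and outcome $Y\in[0,1]$. The history at stage $t$ is $H_t=(O_1,A_1,\dots,O_t)$. A *patient model* specifies the conditional law of each $O_t$, and of $Y$, given the past. These laws are arbitrary. Under consistency and sequential randomization (Robins, 1997), they do not depend on how treatments are assigned.

A *regime* $\pi$ gives treatment $a$ with probability $\pi(a\mid H_t)$. Let $\mu$ be $2^T$ times the law of the trajectory when treatments are fair coin flips. The law $\mathbb P_\pi$ of the trajectory under $\pi$ has $\mu$-density
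$$p_\pi=\prod_{t=1}^T\pi(A_t\mid H_t).$$
We write $\|\cdot\|_1$ for the norm of $L_1(\mu)$.

Known maps provide features $x_t=x_t(H_t)\in\mathbb R^d$ with $\|x_t\|\le1$. With $\sigma(z)=1/(1+e^{-z})$, the *logistic regime* with coefficient $\beta$ is
$$\pi_\beta(1\mid H_t)=\sigma(\beta^\top x_t).$$
We compete with $\beta\in\mathcal B(M)=\{\beta:\|\beta\|\le M\}$ and abbreviate $\pi_\beta$ to $\beta$ in subscripts and arguments. Stage-specific coefficients are the special case in which different stages use different coordinates. In that case $M$ bounds the norm of the stacked vector.

A *trial* enrolls $n$ independent patients and returns a regime. It may choose each treatment using external randomness and everything observed so far on all patients.

### 2.2 A Motivating Example

Take $d=1$ and $x_t\equiv1$. Let $\bar A$ be the fraction of stages with $A_t=1$, and let $a=\{\sigma(M)-1/2\}/2$. Consider the two models
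$$Y=\mathbb 1(\bar A\ge1/2+a)\qquad\text{and}\qquad Y=\mathbb 1(\bar A\le1/2-a).$$
By Hoeffding's inequality, $\beta=M$ has mean outcome at least $1-e^{-2a^2T}$ in the first model, and so does $\beta=-M$ in the second.

Suppose that the trial flips a fair coin at every stage. A patient then falls in either event with probability at most $2e^{-2a^2T}$. If $n=o(e^{2a^2T})$, with high probability every observed outcome is zero in both models. The two means of any regime sum to at most one, so the expected regret is at least $1/2-o(1)$ in one of the models. The standard design therefore needs exponentially many patients even for one coefficient. It almost never produces a patient whose treatments lean persistently in one direction.

### 2.3 Fairness-Oriented Optimality

Let $\mathcal G_1,\dots,\mathcal G_K$ be groups of positive probability determined by $O_1$, where $K\ge0$. We wish to maximize the mean outcome while the $\tau_k$-th quantile of the outcome in $\mathcal G_k$ is at least $q_k$. With a single group containing everyone, this is the criterion of Fang et al. (2023), who also suggested the version with several groups. Put
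$$u_0=Y,\qquad u_k=\mathbb 1(\mathcal G_k)\{\tau_k-\mathbb 1(Y<q_k)\},\qquad V_k(\pi)=\mathbb E_\pi u_k .$$
Then $|u_k|\le1$. The $k$-th quantile constraint implies $V_k(\pi)\ge0$ and is implied by $V_k(\pi)>0$. For a real level $\nu$, define
$$\mathcal M^*(\nu)=\max\{V_0(\beta):\beta\in\mathcal B(M),\ V_k(\beta)\ge\nu\text{ for }1\le k\le K\}.$$
We call $\pi$ an *$(\varepsilon,\nu)$-solution* if
$$V_0(\pi)\ge\mathcal M^*(\nu+\varepsilon)-\varepsilon\qquad\text{and}\qquad V_k(\pi)\ge\nu\ \text{ for }1\le k\le K. \tag{1}$$
Whenever we use this term, we assume that the set defining $\mathcal M^*(\nu+\varepsilon)$ is nonempty.

If $\nu>0$, a solution satisfies all the quantile constraints exactly. If $\nu=-\varepsilon$, it competes with every logistic regime that satisfies them, and $\mathbb P_\pi(Y<q_k\mid\mathcal G_k)\le\tau_k+\varepsilon/\mathbb P(\mathcal G_k)$.

## 3 Proposed Design, Estimator and Algorithm

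### 3.1 Design and Estimation

Each patient carries a vector $b_t$, starting at $b_1=0$. At stage $t$, the patient receives treatment 1 with probability $\hat p_t=\sigma(b_t^\top x_t)$, and we update
$$b_{t+1}=\mathrm{Proj}_{\mathcal B(M)}\Big(b_t+\frac M{\sqrt T}\,r_tx_t\Big),\qquad r_t=\frac{A_t-\hat p_t}{\sqrt{\hat p_t(1-\hat p_t)}}. \tag{2}$$
A treatment given by chance thus becomes more likely at later stages with similar features. The design is fixed in advance and uses no information from other patients.

Let $p_\circ$ be the density of the design and $W_\beta=p_\beta/p_\circ$. Write $\mathbb P_n$ for the sample average. Using weights truncated at a level $\Lambda$ (Ionides, 2008), we set
$$\widehat V_k(\beta)=\mathbb P_n\{\min(W_\beta,\Lambda)u_k\}$$
and
$$\widehat\beta\in\operatorname*{argmax}_{\beta\in\mathcal B(M)}\widehat V_0(\beta),\quad\text{subject to }\widehat V_k(\beta)\ge\nu+\varepsilon/2\text{ for }1\le k\le K. \tag{3}$$

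The sample size needed for importance sampling is governed by the typical log weight under the target law (Chatterjee and Diaconis, 2018). The next theorem bounds that quantity.

**Theorem 1.** *There are $C,c>0$, depending only on $M$, such that under design (2), for every patient model, $\beta\in\mathcal B(M)$ and $a\in(0,1]$,*
$$\mathbb P_\beta\{\log W_\beta>(1/4+2a)M\sqrt T\}\le Ce^{-ca^2\sqrt T}.$$

*Proof.* See Appendix A. ■

### 3.2 Signed Mixtures and their Properties

Problem (3) is nonconvex, so for computation we enlarge the class of regimes. Given $\theta_1,\dots,\theta_N\in\mathbb R^d$ and $R\ge1$, let
$$\mathcal C=\Big\{c\in[-2R,2R]^N:\frac1N\sum_jc_j=1\Big\},\qquad w_c=\frac1N\sum_jc_jp_{\theta_j}.$$
The function $w_c$ integrates to one but may be negative. We convert it to a regime by adapting the sequence form of game theory (von Stengel, 1996). Set
$$w_{c,t}(a)=\frac1N\sum_jc_j\,\pi_{\theta_j}(a\mid H_t)\prod_{i<t}\pi_{\theta_j}(A_i\mid H_i),\qquad \pi^c(a\mid H_t)=\frac{w_{c,t}(a)_+}{w_{c,t}(0)_++w_{c,t}(1)_+},$$
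with $0/0=1/2$. The subscripts $+$ and $-$ denote positive and negative parts.

**Proposition 2.** *For every patient model and $c\in\mathcal C$, we have $\|p_{\pi^c}-w_c\|_1\le2\|(w_c)_-\|_1$.*

*Proof.* See Appendix B. ■

For $\varepsilon,\delta\in(0,1)$ and a sufficiently large absolute constant $C_1$, define
$$L=\log(6T)+\sqrt{\log(1/\varepsilon)},\qquad\Gamma=M\sqrt T\,L,$$
$$s=\frac M{2C_1L\sqrt T},\qquad R=e^{4C_1\Gamma},\qquad N=\lceil e^{10C_1\Gamma}\log(2/\delta)\rceil.$$
Let $Q$ be the mixture of the Gaussian laws $\mathcal N(0,zI_d)$, with $z$ uniform on $[s,12s]$.

**Theorem 3.** *Suppose that $M\ge1$ and $\Gamma\le T$. Fix a patient model and $\beta\in\mathcal B(M)$, and draw $\theta_1,\dots,\theta_N$ independently from $Q$. With probability at least $1-\delta/2$, some $c\in\mathcal C$ satisfies $\|w_c-p_\beta\|_1\le\varepsilon/12$.*

*Proof.* See Appendix C. ■

The use of a random dictionary follows Rahimi and Recht (2008). The difficulty here is to control the coefficients for a product of $T$ adaptively chosen factors. We do so by continuing the variance $z$ into the complex plane.

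### 3.3 Algorithm

1. Draw $\theta_1,\dots,\theta_N$ independently from $Q$.
2. Assign each of $n$ patients independently to a uniformly chosen regime $\pi_{\theta_j}$. Trajectories then have density $\bar p=N^{-1}\sum_jp_{\theta_j}$.
3. Put $\widehat F_k(c)=\mathbb P_n[\{w_cu_k-2(w_c)_-\}/\bar p]$ and solve
$$\underset{c\in\mathcal C}{\text{maximize}}\ \widehat F_0(c),\quad\text{subject to }\widehat F_k(c)\ge\nu+\varepsilon/4\text{ for }1\le k\le K. \tag{4}$$
4. Return $\pi^{\hat c}$ for a solution $\hat c$.

With one slack variable per patient, (4) is a linear program. In particular, it has no duality gap.

## 4 Statistical Theory

We first show that design (2) succeeds above the threshold.

**Theorem 4.** *Fix $M>0$ and $\gamma\in(0,1/4)$. There are $c>0$ and $T_0$, depending only on $(M,\gamma)$, such that the following holds for all $T\ge T_0$, all $d$, and all patient models and features. Use design (2) with*
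$$n\ge e^{(1/4+\gamma)M\sqrt T},\qquad\Lambda=e^{(1/4+\gamma/2)M\sqrt T},\qquad\varepsilon=e^{-c\sqrt T}.$$
*With probability at least $1-(K+1)\varepsilon$,*
$$\max_{0\le k\le K}\ \sup_{\beta\in\mathcal B(M)}|\widehat V_k(\beta)-V_k(\beta)|\le\varepsilon/2,$$
*and the estimator (3) is an $(\varepsilon,\nu)$-solution.*

*Proof.* See Appendix D. ■

Below the threshold every trial fails, even if it may return an arbitrary regime.

**Theorem 5.** *Fix $M>0$ and $\gamma\in(0,1/4)$. There are $c>0$ and $T_0$, depending only on $(M,\gamma)$, such that for $T\ge T_0$ and $d\ge T^2$ there exist features and a finite family of patient models with binary outcomes and the following properties.*

*(i) In each model, some $\beta\in\mathcal B(M)$ has $V_0(\beta)\ge1-e^{-c\sqrt T}$.*

*(ii) For every trial with $n\le e^{(1/4-\gamma)M\sqrt T}$ patients, there is a model in which the returned regime $\hat\pi$ has $\mathbb EV_0(\hat\pi)\le e^{-c\sqrt T}$.*

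*The models are Markov and differ only in how the final state determines the outcome.*

*Proof.* See Appendix E. ■

Theorem 5 also rules out finding a fair regime, optimal or not. For fixed $\tau\in(0,1)$ and large $T$, the regime in (i) has $\tau$-th quantile equal to one. By Markov's inequality, $\hat\pi$ achieves this with probability tending to zero. The two theorems together give our main result.

**Corollary 6.** *Fix $M>0$ and $\varepsilon,\delta\in(0,1)$. Let $n^*(T)$ be the smallest $n$ with the following property: for every $d$ and all feature maps, some trial with $n$ patients returns, with probability at least $1-\delta$ in every patient model, a regime with mean at least $\max_{\beta\in\mathcal B(M)}V_0(\beta)-\varepsilon$. Then*
$$\lim_{T\to\infty}\frac{\log n^*(T)}{M\sqrt T}=\frac14 .$$
*The same exponent suffices for (1) with any fixed number of constraints.*

**Remark 7.** The order $\sqrt T$ already appears in dimension $k=\lfloor\sqrt T\rfloor$. Show each coordinate vector as the feature for $k$ stages, and record the majority treatment in each block as a sign. Under $\beta=Mv/\sqrt k$ with $v\in\{\pm1\}^k$, these signs agree with $v$ independently, each with probability tending to $\Phi(M/2)>1/2$, where $\Phi$ is the normal distribution function. Let $Y=1$ when the fraction of agreements exceeds $\{1/2+\Phi(M/2)\}/2$. For uniform $v$, any given trajectory has $Y=1$ with probability at most $e^{-ck}$. The coupling in Step 4 of Appendix E then shows that $e^{\Omega(\sqrt T)}$ patients are needed.

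Some growth of $d$ is necessary. Assigning each patient to a random point of a $1/T$-net of $\mathcal B(M)$ gives weights at most $e(1+2MT)^d$. By Lemma 12, polynomially many patients then suffice for fixed $d$.

A simpler design gives the root-$n$ rate with an explicit constant for all $M$ and $T$.

**Proposition 8.** *In (2), replace $r_t$ by $A_t-\hat p_t$ and omit the projection. Take $\Lambda=e^{M\sqrt T}$. For every patient model and every $k$,*
$$\mathbb E\sup_{\beta\in\mathcal B(M)}|\widehat V_k(\beta)-V_k(\beta)|\le\frac{(4MT+1)e^{M\sqrt T}}{\sqrt n}.$$

*Proof.* See Appendix D. ■

Our last result accounts for computation. We count arithmetic operations, exponentials and Gaussian or uniform draws at unit cost.

**Theorem 9.** *Suppose that $M\ge1$ and $\Gamma\le T$. There is an absolute constant $C$ such that, with $n=\lceil e^{C\Gamma}\log\{2(K+1)/\delta\}\rceil$ patients, the algorithm of Section 3.3 returns an $(\varepsilon,\nu)$-solution with probability at least $1-\delta$ in every patient model. Training the regime and applying it take time polynomial in $n$, $d$ and $K$.*

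*Proof.* See Appendix F. ■

For fixed $M$ and $\varepsilon$, we have $\Gamma=O(\sqrt T\log T)$. By Theorem 5, this exponent is optimal up to the factor $\log T$.

## 5 Discussion

For bounded logistic regimes, growth of the form $e^{\Omega(T)}$ is a consequence of the trial design. With a suitable design the worst-case sample size is $\exp\{(1/4+o(1))M\sqrt T\}$, and quantile constraints do not increase the exponent. This is still superpolynomial. Any guarantee polynomial in both $T$ and $d$ must therefore restrict the patient model or the features.

The threshold is asymptotic at fixed $M$, and we make no claim about trials with few stages. Our upper bounds require control of the randomization, which Section 2.2 shows cannot be dispensed with.

Two questions remain open. The first is whether the sample exponent $1/4$ can be attained in time $\exp\{O(\sqrt T)\}$. The second is how small $d$ can be in Theorem 5.

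# Appendix

## A Proof of Theorem 1

Constants in this section depend only on $M$. Work under $\mathbb P_\beta$, compute $b_t$ along the trajectory by (2), and let $\mathbb E_t$ denote expectation given $H_t$. Put
$$\eta=\frac M{\sqrt T},\qquad z_t=b_t^\top x_t,\qquad\Delta_t=(\beta-b_t)^\top x_t,\qquad\ell_t=\log\frac{\pi_\beta(A_t\mid H_t)}{\pi_{b_t}(A_t\mid H_t)}.$$
Then $\log W_\beta=\sum_t\ell_t$ and $|\ell_t|\le|\Delta_t|$.

**Step 1: A pathwise bound.** Projection does not increase the distance to $\beta$, so
$$\|b_{t+1}-\beta\|^2\le\|b_t-\beta\|^2-2\eta r_t\Delta_t+\eta^2r_t^2 .$$
Let $G_t=r_t\Delta_t-\eta(r_t^2-1)/2$. Summing over $t$ gives
$$\sum_tG_t\le\frac{M^2}{2\eta}+\frac{\eta T}2=M\sqrt T. \tag{5}$$

**Step 2: The factor 1/4.** Let $f(y)=\sigma'(z_t+y\Delta_t)$ on $[0,1]$ and $\kappa=\cosh(z_t/2)$, so that $f(0)=1/(4\kappa^2)$. Differentiating the Bernoulli divergence and mean along this segment gives
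$$\mathbb E_t\ell_t=\Delta_t^2\int_0^1yf(y)\,dy,\qquad\mathbb E_t(r_t\Delta_t)=2\kappa\Delta_t^2\int_0^1f(y)\,dy.$$
The function $f$ is unimodal and at most $1/4$. For $y\ge1/2$, unimodality gives $f(1-y)\ge\min\{f(0),f(y)\}$, and hence $f(y)\le\kappa^2f(1-y)$. It follows that
$$\int_0^1(y-\tfrac12)f(y)\,dy=\int_{1/2}^1(y-\tfrac12)\{f(y)-f(1-y)\}\,dy\le\frac12\cdot\frac{\kappa^2-1}{\kappa^2+1}\int_0^1f.$$
Thus $\int yf\le\frac{\kappa^2}{\kappa^2+1}\int f\le\frac\kappa2\int f$, which says
$$\mathbb E_t\ell_t\le\tfrac14\,\mathbb E_t(r_t\Delta_t). \tag{6}$$

**Step 3: Concentration.** The segment lies in $[-M,M]$, so $\mathbb E_t(r_t\Delta_t)\ge2\sigma'(M)\Delta_t^2$. Also $r_t^2\le e^M$, and $r_t^2$ has mean one when $A_t\sim\text{Bernoulli}(\hat p_t)$. Hence $|\mathbb E_tr_t^2-1|\le C|\Delta_t|$.

Put $Z_t=\ell_t-(1/4+a)G_t$. By (6),
$$\mathbb E_tZ_t\le-ca\Delta_t^2+C\eta|\Delta_t|,\qquad|Z_t|\le C(|\Delta_t|+\eta).$$
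Take $\lambda=c'a$ with $c'$ small. Hoeffding's lemma, followed by maximization over $\Delta_t$, gives
$$\log\mathbb E_te^{\lambda Z_t}\le-c\lambda a\Delta_t^2+C\lambda\eta|\Delta_t|+C\lambda^2(\Delta_t^2+\eta^2)\le C\eta^2 .$$
Since $T\eta^2=M^2$, we obtain $\mathbb E_\beta\exp(\lambda\sum_tZ_t)\le C$. By (5), the event in the theorem implies $\sum_tZ_t>aM\sqrt T$. Markov's inequality completes the proof. ■

## B Proof of Proposition 2

Let $w_0=1$, $w_t=w_{c,t}(A_t)$ and $p_t=\prod_{i\le t}\pi^c(A_i\mid H_i)$. We claim that $p_t\le(w_t)_+$. Since $w_{t-1}=w_{c,t}(0)+w_{c,t}(1)$, the claim at $t-1$ gives
$$p_{t-1}\le w_{c,t}(0)_++w_{c,t}(1)_+ .$$
Multiplying by $\pi^c(A_t\mid H_t)$ gives the claim at $t$.

Both $p_{\pi^c}$ and $w_c$ integrate to one. Therefore
$$\|(w_c)_+-p_{\pi^c}\|_1=\|(w_c)_+\|_1-1=\|(w_c)_-\|_1,$$
and the triangle inequality finishes the proof. ■

## C Proof of Theorem 3

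In this section $C$ denotes absolute constants that do not depend on $C_1$.

**Lemma 10.** *Let $p^{(\eta)}$ be the density of the regime with $b_1=0$, $\hat p_t=\sigma(b_t^\top x_t)$ and $b_{t+1}=b_t+\eta(A_t-\hat p_t)x_t$. On every trajectory and for every $\theta\in\mathbb R^d$,*
$$\log(p_\theta/p^{(\eta)})\le\|\theta\|^2/(2\eta)+\eta T/2.$$

*Proof.* By concavity of the logistic log-likelihood, the $t$-th log ratio is at most $(A_t-\hat p_t)(\theta-b_t)^\top x_t$. This is at most $(\|\theta-b_t\|^2-\|\theta-b_{t+1}\|^2)/(2\eta)+\eta/2$. Sum over $t$. ■

The next lemma is a form of the weak Harnack inequality.

**Lemma 11.** *If $G$ is analytic with $|G|\le1$ on $\{\operatorname{Re}v>0\}$, and $m\ge1$, then*
$$\frac1m\int_m^{2m}\log\frac1{|G(v)|}\,dv\le Cm\log\frac1{|G(1)|}.$$

*Proof.* Assume $G(1)\ne0$. Factoring out the Blaschke product gives $-\log|G|=h+\sum_ag(\cdot,a)$. Here $h\ge0$ is harmonic, $a$ runs over the zeros of $G$, and for real $v>0$,
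$$g(v,a)=\frac12\log\Big(1+\frac{4v\operatorname{Re}a}{|v-a|^2}\Big).$$
Harnack's inequality gives $h(v)\le vh(1)$ for $v\ge1$. It remains to treat each zero, for which we use $g(1,a)\ge2\operatorname{Re}a/|1+a|^2$.

If $|v-a|\ge|1+a|/5$ throughout $[m,2m]$, then $g(v,a)\le50m\,g(1,a)$ there. Otherwise $|v_0-a|<|1+a|/5$ for some $v_0\in[m,2m]$. Then $|1+a|\le5v_0/2$ and $m/2\le\operatorname{Re}a\le3m$. In this case $g(1,a)\ge1/(25m)$, while
$$\frac1m\int_m^{2m}g(v,a)\,dv\le\frac1{2m}\int_{\mathbb R}\log\Big(1+\frac{24m^2}{y^2}\Big)dy\le C.\qquad■$$

We now prove the theorem. Put $m=6M\sqrt T/L$ and $\bar T=C_1T$. The hypotheses give
$$6\le m\le e^L,\qquad1+\log(1/\varepsilon)\le L^2\le\Gamma\le T,\qquad mL^2=6\Gamma,\qquad s=\frac m{12\bar T},\qquad\frac{M^2}{2s}=C_1\Gamma .$$
For a function $f$ of the trajectory with $|f|\le1$, write $V_f(\theta)=\int fp_\theta\,d\mu$. Steps 1–3 prove the implication
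$$\mathbb E_Q|V_f(\theta)|\le1/R\quad\Longrightarrow\quad|V_f(\beta)|\le\varepsilon/100. \tag{7}$$

**Step 1: A Gaussian representation.** The logistic law is a normal scale mixture (Andrews and Mallows, 1974). Its characteristic function is
$$\frac{\pi\omega}{\sinh\pi\omega}=\prod_{j\ge1}(1+\omega^2/j^2)^{-1}=\mathbb Ee^{-\omega^2U/2},\qquad U=\sum_j2E_j/j^2,$$
with independent standard exponentials $E_j$. Hence $\sigma(y)=\mathbb E\Phi(Sy)$ for $S=U^{-1/2}$. Using $y/\sinh y\le2e^{-y/2}$ and Markov's inequality with $\omega=\pi y/2$, we get $\mathbb P(S^2\ge y)\le2e^{-\pi^2y/8}\le2e^{-y}$. Thus $\mathbb Ee^{S^2/2}\le3$.

We can therefore implement $\pi_\theta$ by setting $A_t=\mathbb 1(y_t>0)$, where $y_t=S_t\theta^\top x_t+Z_t$. The $S_t$ are independent copies of $S$, and the $Z_t$ are independent standard normals. For large $C_1$, the event $\mathcal E=\{\sum_tS_t^2\le\bar T\}$ satisfies
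$$\mathbb P(\mathcal E^c)\le3^Te^{-\bar T/2}\le e^{-C_1\Gamma/4}.$$

In this enlarged experiment, the likelihood ratio of $\beta+h$ against $\beta$ is $\exp(h^\top\xi-h^\top\Sigma h/2)$, where
$$\xi=\sum_tS_t(y_t-S_t\beta^\top x_t)x_t,\qquad\Sigma=\sum_tS_t^2x_tx_t^\top .$$
Let $\lambda_i$ be the eigenvalues of $\Sigma$, and let $\xi_i$ be the coordinates of $\xi$ in a corresponding orthonormal eigenbasis. As in the method of mixtures (de la Peña et al., 2004), averaging over $h\sim\mathcal N(0,zI_d)$ gives the likelihood ratio
$$\mathcal R_z=\prod_i(1+z\lambda_i)^{-1/2}\exp\Big\{\frac{z\xi_i^2}{2(1+z\lambda_i)}\Big\}.$$
Define $F(z)=\mathbb E_\beta(f\mathbb 1_{\mathcal E}\mathcal R_z)$. For real $z\ge0$, we have $\mathbb E_\beta\mathcal R_z=1$ and
$$|F(z)-\mathbb E_{\theta\sim\mathcal N(\beta,zI_d)}V_f(\theta)|\le e^{-C_1\Gamma/4}. \tag{8}$$

**Step 2: Complex variances.** Let $z$ be complex with $\operatorname{Re}w>0$, where $w=1+2\bar Tz$. Put $r=|w|^2/(2\bar T\operatorname{Re}w)$. Then $z$ lies in the disc with diameter $[-1/(2\bar T),r]$. For $0<\lambda\le\bar T$, it therefore lies in the disc with diameter $[-1/\lambda,r]$, which is equivalent to
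$$\operatorname{Re}\frac z{1+z\lambda}\le\frac r{1+r\lambda}.$$
This inequality also holds for $\lambda=0$. On $\mathcal E$ we have $\sum_i\lambda_i\le\bar T$, so
$$\prod_i|1+z\lambda_i|\ge\prod_i\Big(1-\frac{\lambda_i}{2\bar T}\Big)\ge\frac12,\qquad\prod_i(1+r\lambda_i)\le e^{r\bar T}.$$
Using principal square roots, we conclude that $|\mathcal R_z|\le\sqrt2\,e^{r\bar T/2}\mathcal R_r$ on $\mathcal E$. The same holds for any larger $r$, which gives locally uniform domination. Hence $F$ is analytic on $\{\operatorname{Re}w>0\}$, and
$$|F(z)|\le\sqrt2\exp\{|w|^2/(4\operatorname{Re}w)\}. \tag{9}$$

**Step 3: From variance $s$ to variance zero.** Assume the left side of (7). For $z\ge s$, the Cauchy–Schwarz inequality and $|V_f|\le1$ give
$$|\mathbb E_{\mathcal N(\beta,zI_d)}V_f|\le e^{M^2/(2s)}\big(\mathbb E_{\mathcal N(0,zI_d)}|V_f|\big)^{1/2}.$$
By (8) and Jensen's inequality, the average of $|F|$ on $[s,12s]$ is at most
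$$e^{C_1\Gamma}R^{-1/2}+e^{-C_1\Gamma/4}\le2e^{-C_1\Gamma/4}.$$

For $\operatorname{Re}v>0$, put $w=v^{1-1/L}$, $z=(w-1)/(2\bar T)$ and
$$G(v)=2^{-1/2}e^{-L^2w/4}F(z).$$
Here $\cos(\arg w)\ge\sin\{\pi/(2L)\}\ge1/L$, so (9) gives $|G|\le1$.

For $v\in[m,2m]$, we have $m/e\le w\le2m$. Hence $z\in[s,12s]$ and $dz/dv\ge1/(C\bar T)$. The average of $|G|$ on $[m,2m]$ is thus at most $Ce^{-C_1\Gamma/4}\le e^{-C_1\Gamma/8}$. By Jensen's inequality and Lemma 11,
$$\log\frac1{|G(1)|}\ge\frac{C_1\Gamma}{8Cm}=\frac{C_1L^2}{48C}.$$
The point $v=1$ corresponds to $z=0$. By (8),
$$|V_f(\beta)|\le\sqrt2\exp\Big(\frac{L^2}4-\frac{C_1L^2}{48C}\Big)+e^{-C_1L^2/4}.$$
For large $C_1$, this proves (7).

**Step 4: Duality and sampling.** By the Hahn–Banach theorem, the $L_1(\mu)$ distance from $p_\beta$ to the convex set $\{\int g(\theta)p_\theta\,dQ:|g|\le R\}$ equals
$$\sup_{|f|\le1}\{V_f(\beta)-R\,\mathbb E_Q|V_f|\}.$$
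By (7) and $|V_f(\beta)|\le1$, this is at most $\varepsilon/100$. Choose $g$ with $|g|\le R$ and error at most $2\varepsilon/100$.

The function $\theta\mapsto2\log p_\theta-\|\theta\|^2/(2z)$ is $1/z$-strongly concave. For $z\le12s$, this fact and Lemma 10 give
$$\mathbb E_{\mathcal N(0,zI_d)}\,p_\theta^2\le\sup_\theta p_\theta^2e^{-\|\theta\|^2/(2z)}\le\{e^{12sT}p^{(24s)}\}^2.$$
Consequently $\int(\mathbb E_Qp_\theta^2)^{1/2}d\mu\le e^{12sT}\le e^\Gamma$. Bounding the variance at each trajectory, we obtain
$$\mathbb E\Big\|\frac1N\sum_jg(\theta_j)p_{\theta_j}-\int gp_\theta\,dQ\Big\|_1\le\frac{Re^\Gamma}{\sqrt N}.$$
Changing one $\theta_j$ changes this norm by at most $2R/N$. By McDiarmid's inequality, with probability at least $1-\delta/2$ the norm is at most
$$R\{e^\Gamma+\sqrt{2\log(2/\delta)}\}/\sqrt N\le\varepsilon/100 .$$

On that event, $N^{-1}\sum_jg(\theta_j)p_{\theta_j}$ is within $3\varepsilon/100$ of $p_\beta$. Its integral $\bar g=N^{-1}\sum_jg(\theta_j)$ is therefore within $3\varepsilon/100$ of one. The vector $c_j=g(\theta_j)+1-\bar g$ lies in $\mathcal C$ and has error at most $6\varepsilon/100\le\varepsilon/12$. ■

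## D Proofs of Theorem 4 and Proposition 8

The following lemma uses the Gaussian PAC-Bayes argument of Langford and Shawe-Taylor (2002).

**Lemma 12.** *Let the trajectories be independent with any common positive density $p_\circ$. Let $0<h\le1/2$ and $n\ge\Lambda(M^2T^2+1)h^{-4}$. With probability at least $1-2(K+2)e^{-1/h^2}$, we have $|\widehat V_k(\beta)-\mathbb E\widehat V_k(\beta)|\le14h$ for all $k$ and all $\beta\in\mathcal B(M)$.*

*Proof.* For $\theta\in\mathbb R^d$, let $\bar W_\theta=\min(W_\theta,\Lambda)$. Then $\mathbb E\bar W_\theta\le1$ and $\mathbb E\bar W_\theta^2\le\Lambda$. Take $\lambda=h/\Lambda$. Since $e^y\le1+y+y^2$ for $|y|\le1$, any $|u|\le1$ satisfies
$$\mathbb E\exp\{\pm\lambda n(\mathbb P_n-\mathbb E)\bar W_\theta u\}\le e^{n\lambda^2\Lambda}.$$
Let $\widetilde W_\beta$ be the average of $\bar W_\theta$ over $\theta\sim\mathcal N(\beta,h^2T^{-2}I_d)$. Integrate the last display against $\mathcal N(0,h^2T^{-2}I_d)$, and apply Markov's inequality and the Donsker–Varadhan formula. With probability at least $1-2e^{-1/h^2}$, simultaneously for all $\beta\in\mathcal B(M)$,
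$$|(\mathbb P_n-\mathbb E)\widetilde W_\beta u|\le\lambda\Lambda+\frac{M^2T^2/(2h^2)+h^{-2}}{\lambda n}\le2h.$$
Apply this to $u_0,\dots,u_K$ and to $u\equiv1$. In particular $\mathbb P_n\widetilde W_\beta\le2$.

Next, $|\log\bar W_\theta-\log\bar W_\beta|\le\sum_t|(\theta-\beta)^\top x_t|$. For a standard normal $Z$, Jensen's inequality gives
$$1-h\le\widetilde W_\beta/\bar W_\beta\le\mathbb Ee^{h|Z|}\le1+2h .$$
Thus $|\widetilde W_\beta-\bar W_\beta|\le4h\widetilde W_\beta$. The total error is at most $2h+8h+4h$. ■

*Proof of Theorem 4.* By Theorem 1 with $a=\gamma/4$,
$$|\mathbb E\widehat V_k(\beta)-V_k(\beta)|\le\mathbb P_\beta(W_\beta>\Lambda)\le Ce^{-c\gamma^2\sqrt T}.$$
For large $T$, Lemma 12 applies with $h=e^{-\gamma M\sqrt T/10}$. Choosing the constant $c$ in the theorem small enough gives the uniform bound.

On that event, every point feasible for (3) has $V_k\ge\nu$ for $k\ge1$. Moreover, the maximizer defining $\mathcal M^*(\nu+\varepsilon)$ is feasible for (3). These two facts give (1). ■

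*Proof of Proposition 8.* By Lemma 10, $W_\beta\le\Lambda$ on $\mathcal B(M)$, so $D_\beta=\widehat V_k(\beta)-V_k(\beta)$ is centered. Each summand is a $\Lambda$-Lipschitz function of $\log p_\beta$. In turn, $\log p_\beta$ is a sum of $T$ terms, the $t$-th of which is 1-Lipschitz in $\beta^\top x_t$. Symmetrization and two applications of the contraction inequality give
$$\mathbb E\sup_\beta\{\pm(D_\beta-D_0)\}\le2\Lambda TM/\sqrt n .$$
Both suprema are nonnegative, and $\mathbb E|D_0|\le\Lambda/\sqrt n$. Adding the three bounds proves the claim. ■

## E Proof of Theorem 5

We build a model in which one patient's treatments reveal which of about $e^{M\sqrt T/4}$ logistic regimes was followed. The construction is a feedback code in the spirit of posterior matching (Shayevitz and Feder, 2011). Its features come from the Möbius invariance of the Dirichlet space (see Arazy and Fisher, 1985).

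Constants depend only on $(M,\gamma)$, and $T$ is large. Put
$$I=(1/4-\gamma/2)M\sqrt T,\qquad\rho^2=(1+\gamma)I/T,\qquad B=\gamma M\sqrt T/4,\qquad J=\lfloor e^{I-B}\rfloor .$$
Let $\mathcal Z$ consist of $J$ equally spaced points on the circle $1-|\zeta|^2=e^{-I}$ in the complex plane. For $|a|<1$, the disc automorphism $\varphi_a(\omega)=(\omega-a)/(1-\bar a\omega)$ satisfies
$$1-|\varphi_a(\omega)|^2=\frac{(1-|a|^2)(1-|\omega|^2)}{|1-\bar a\omega|^2}. \tag{10}$$

**Step 1: Dynamics and features.** The state is a disc automorphism, starting from the identity $\psi_0$. At stage $t$, an independent $e_t$ is drawn uniformly from $\{1,i\}$, and the automorphism $O_t=e_t\psi_{t-1}$ is observed. With $\chi_t=2A_t-1$, the new state is
$$\psi_t=\varphi_{\chi_t\rho}\circ O_t .$$

Write $O_t(\zeta)=\sum_{j\ge0}c_j\zeta^j$. Every automorphism is a rotation of some $\varphi_a$, so $|c_0|<1$ and
$$\sum_{j\ge1}j|c_j|^2=(1-|a|^2)^2\sum_{j\ge1}j|a|^{2j-2}=1 .$$
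Regard $\mathbb R\oplus\ell^2(\mathbb C)$ as a real Hilbert space, and define
$$\beta_\zeta=\Big(\sqrt\rho,\ 4\rho\sqrt{1+\gamma}\,(\zeta^j/\sqrt j)_{j\ge1}\Big),\qquad x_t=\Big(4\sqrt\rho\operatorname{Re}c_0,\ (\sqrt j\,\bar c_j)_{j\ge1}/\sqrt{1+\gamma}\Big).$$
Then $\langle\beta_\zeta,x_t\rangle=4\rho\operatorname{Re}O_t(\zeta)$. Since $\sum_j|\zeta|^{2j}/j=I$ for $\zeta\in\mathcal Z$,
$$\|x_t\|^2\le16\rho+\frac1{1+\gamma},\qquad\|\beta_\zeta\|^2=\rho+(1+\gamma)^2(1-2\gamma)^2M^2 .$$
As $\rho\to0$, these stay below $1$ and $M^2$ by fixed margins.

At most $4^T+J$ vectors occur. By the Johnson–Lindenstrauss (1984) lemma, any $k$ vectors of bounded norm can be mapped into $\mathbb R^d$, for $d\ge\log k$, with all inner products and squared norms changed by $O(\sqrt{\log k/d})$. For $d\ge T^2$ this change is $O(T^{-1/2})=O(\rho^2)$. We may therefore take $\beta_\zeta\in\mathcal B(M)$ and $\|x_t\|\le1$ in $\mathbb R^d$, with
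$$\beta_\zeta^\top x_t=4\rho\operatorname{Re}O_t(\zeta)+O(\rho^2). \tag{11}$$

**Step 2: The regime $\beta_\zeta$ moves $\zeta$ toward the center.** Fix $\zeta\in\mathcal Z$ and follow $\beta_\zeta$. Let
$$D_t=-\log(1-|\psi_t(\zeta)|^2),\qquad\omega=O_t(\zeta),$$
so that $D_0=I$. By (10),
$$D_t-D_{t-1}=-\log(1-\rho^2)+2\log|1-\chi_t\rho\omega|=\rho^2-2\chi_t\rho\operatorname{Re}\omega-\rho^2\operatorname{Re}(\omega^2)+O(\rho^3).$$
In particular $|D_t-D_{t-1}|\le3\rho$. By (11),
$$\mathbb E(\chi_t\mid H_t)=\tanh(\beta_\zeta^\top x_t/2)=2\rho\operatorname{Re}\omega+O(\rho^2).$$
Let $\mathbb E'$ denote expectation given the past before $e_t$ is drawn. Then $\mathbb E'\omega^2=0$ and $\mathbb E'(\operatorname{Re}\omega)^2=(1-e^{-D_{t-1}})/2$. Hence
$$\mathbb E'(D_t-D_{t-1})=\rho^2\{-1+2e^{-D_{t-1}}+O(\rho)\}.$$

Take $\lambda=\gamma/36$. For large $T$, we have $1-9\lambda-O(\rho)\ge1/(1+\gamma)$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and $e^{(\lambda-1)D_{t-1}}\le1$, we obtain
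$$\mathbb Ee^{\lambda D_t}\le(1-\lambda I/T)\,\mathbb Ee^{\lambda D_{t-1}}+2\lambda\rho^2 .$$
Iterating gives $\mathbb Ee^{\lambda D_T}\le1+2(1+\gamma)\le4$. The event
$$\mathcal D_\zeta=\{1-|\psi_T(\zeta)|^2>e^{-B}\}$$
therefore has probability at least $1-4e^{-\lambda B}$ under $\beta_\zeta$. Define model $\zeta$ by $Y=\mathbb 1(\mathcal D_\zeta)$. This proves (i).

**Step 3: The events $\mathcal D_\zeta$ are disjoint.** The quantity
$$\frac{|\zeta-\zeta'|^2}{(1-|\zeta|^2)(1-|\zeta'|^2)}$$
is invariant under disc automorphisms. Distinct points of $\mathcal Z$ are at least $2/J$ apart, so for them it is at least $4e^{2I}/J^2\ge4e^{2B}$. On $\mathcal D_\zeta\cap\mathcal D_{\zeta'}$, its value at $\psi_T(\zeta)$ and $\psi_T(\zeta')$ would be less than $4e^{2B}$. The intersection is thus empty.

**Step 4: No trial finds the right event.** Run the trial in the model with the same dynamics and $Y\equiv0$, and call its output $\hat\pi_0$. Couple this run with the run in each model $\zeta$ by using the same randomness. The two runs coincide unless a trajectory of the null run lies in $\mathcal D_\zeta$. By disjointness, this happens for at most $n$ values of $\zeta$. Disjointness also gives $\sum_\zeta\mathbb P_{\hat\pi_0}(\mathcal D_\zeta)\le1$.

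The average of $\mathbb EV_0(\hat\pi)$ over the $J$ models is therefore at most
$$(n+1)/J=O(e^{-\gamma M\sqrt T/4}).$$
This proves (ii). ■

## F Proof of Theorem 9

Let $\beta$ attain $\mathcal M^*(\nu+\varepsilon)$. Condition on $\theta_1,\dots,\theta_N$, and put
$$F_k(c)=\mathbb E\widehat F_k(c)=\int w_cu_k\,d\mu-2\|(w_c)_-\|_1 .$$
Proposition 2 gives $V_k(\pi^c)\ge F_k(c)$ for every $c\in\mathcal C$. With probability at least $1-\delta/2$, Theorem 3 provides $c^*\in\mathcal C$ with $\|w_{c^*}-p_\beta\|_1\le\varepsilon/12$. Since $p_\beta\ge0$, this implies $F_k(c^*)\ge V_k(\beta)-\varepsilon/4$ for all $k$.

The ratio $w_c/\bar p$ is a convex combination of the $c_j$, with weights that do not depend on $c$. Each summand of $\widehat F_k(c)$ is therefore bounded by $6R$ and is 3-Lipschitz in $\|c\|_\infty$. Apply Hoeffding's inequality on a grid of mesh $\varepsilon/100$ in $[-2R,2R]^N$. With probability at least $1-\delta/2$, we get $\max_k\sup_c|\widehat F_k(c)-F_k(c)|\le\varepsilon/8$, provided that
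$$n\ge C'R^2\varepsilon^{-2}\big[N\log(R/\varepsilon)+\log\{2(K+1)/\delta\}\big]$$
for an absolute constant $C'$. Since $\log(1/\varepsilon)\le\Gamma$, the stated $n$ suffices. Rounding the data of (4) to $O(\log(RN/\varepsilon))$ bits changes each $\widehat F_k$ by at most a further $\varepsilon/8$.

On these events, $\widehat F_k(c^*)\ge V_k(\beta)-\varepsilon/2$, so $c^*$ is feasible for (4). For $k\ge1$,
$$V_k(\pi^{\hat c})\ge\widehat F_k(\hat c)-\varepsilon/4\ge\nu,$$
and
$$V_0(\pi^{\hat c})\ge\widehat F_0(c^*)-\varepsilon/4\ge V_0(\beta)-3\varepsilon/4 .$$
Thus $\pi^{\hat c}$ is an $(\varepsilon,\nu)$-solution.

Finally, $N\le n$ and $T\le n$. Computing the likelihoods takes $O(nNTd)$ operations. The linear program has $N+n$ variables and $O(N+n+K)$ constraints, so it is solvable in polynomial time. Applying $\pi^{\hat c}$ takes $O(Nd)$ operations per stage. ■
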